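\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{mathtools,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\sech}{sech}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{On the Price of Oracle Efficiency: The Optimal Regret for Classes with a Small Separator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In adversarial online learning, a large hypothesis class is often accessed only through an oracle for empirical risk minimization.
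This access is known to suffice if the class has a small separator, namely, a set of $s$ contexts on which any two of its $N$ hypotheses differ.
Syrgkanis, Krishnamurthy, and Schapire asked whether the statistically optimal regret $\sqrt{T\log N}$ is then attainable efficiently.
We show that it is not, and we identify the correct rate.
A Gaussian perturbed leader with one oracle call per round has regret $O(s^{1/4}(\log N)^{3/4}\sqrt T)$.
Conversely, if $\log N$ is at least a fixed power of $s$, then no learner can improve on this bound, capped at $T$, by a fixed power of $s$.
This holds even for randomized improper learners with an oracle budget of $\exp(s^{c})$, and it extends to contextual bandits.
The lower bound rests on a long random sequence of subsets of the discrete cube, each of which screens its successors from linear optimization.
\end{abstract}

\section{Introduction}\label{sec:Intro}

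The difficulty of an online-learning problem has a statistical and a computational side.
On the statistical side, one asks for the smallest regret of a learner who knows the hypothesis class completely.
On the computational side, the class is too large to be listed, and one asks what remains possible with a solver for the associated offline problem.
The first question is well understood.
The second one is closer to practice, but matching upper and lower bounds are rare.

Let $\Hyp$ be a class of at most $N$ functions from a set $\X$ of contexts to $\{-1,1\}$.
In each round $t=1,\ldots,T$, an adversary selects $(\xi_t,y_t)\in\X\times\{-1,1\}$.
The learner sees $\xi_t$, predicts $\hat y_t$, and then sees $y_t$.
Its performance is measured by the \emph{regret}
\begin{equation}\label{eq:Regret}
\Reg_T=\E\biggl[\sum_{t=1}^T \mathbf 1\{\hat y_t\neq y_t\}-\min_{h\in\Hyp}\sum_{t=1}^T\mathbf 1\{h(\xi_t)\neq y_t\}\biggr].
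\end{equation}
Exponential weights achieve the optimal order $\sqrt{T\log N}$, but they store one weight per hypothesis \cite{CL2006}.
An \emph{oracle-efficient} learner instead passes polynomially many weighted samples $(\zeta_i,w_i)_i$ of polynomial length to an oracle that returns an element of
\begin{equation}\label{eq:ERM}
\argmax_{h\in\Hyp}\sum_i w_i h(\zeta_i).
\end{equation}
In general, an optimization oracle does not make online learning efficient \cite{HK2016}.
For i.i.d.\ contexts, the situation is much better \cite{BH2026}, and the statistical rate has recently been attained up to a logarithm, even with bandit feedback \cite{BaHa2026}.
In this work, the contexts are adversarial and the structure lies in the class.

\paragraph{Small Separators}
A set $S\subset\X$ is a \emph{separator} if any two hypotheses in $\Hyp$ differ somewhere on $S$.
We write $s=|S|$.
For example, the unit vectors separate the monotone disjunctions and the parities.
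The notion goes back to the universal identification sequences of \cite{GKS1993}.
Syrgkanis, Krishnamurthy, and Schapire \cite{SKS2016} showed that a perturbed leader \cite{KV2005} with noise placed on $S$ has regret $O(s^{3/4}\sqrt{T\log N})$.
They asked whether oracle-based algorithms can achieve the optimal regret in this setting, which they studied with both full and bandit feedback \cite[Section 7]{SKS2016}.
Later works gave the bounds $O(s\sqrt T)$ \cite{DHLSSV2020} and, up to logarithmic factors, $\sqrt{sT\log N}$ \cite{BS2025}, as well as small-loss refinements \cite{WHMA2022,BS2025}.
A dependence $s^{1/4}$ was known when every context $\xi_t$ belongs to $S$ \cite{SKS2016,HHSY2022}, in which case the losses are linear in the perturbed coordinates.

Our first result is that Gaussian noise yields, for arbitrary contexts,
\begin{equation}\label{eq:Upper}
\Reg_T\leq 1.2\, s^{1/4}(\log_2N)^{3/4}\sqrt T.
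\end{equation}
Since $\log_2 N\leq s$, this improves on $\sqrt{sT\log N}$ by a factor of order $(s/\log N)^{1/4}$.
The reason is that the stability of the perturbed leader does not depend on $s$ at all.

\paragraph{Limits of Oracle Access}
The bound \eqref{eq:Upper} still exceeds the statistical rate by the factor $(s\log N)^{1/4}$.
One might hope to remove this factor with more oracle calls, for instance by approximating exponential weights.
Our main result rules this out.
For all fixed $\gamma\in(0,1]$ and $\eta>0$, there is $c>0$ such that, for large $s$ and $s^\gamma\leq\log_2N\leq s$, every learner with an oracle budget of $\exp(s^c)$ has worst-case regret
\begin{equation}\label{eq:Lower}
\Reg_T\geq\tfrac1{34}\min\bigl\{T,\; s^{1/4-\eta}(\log_2N)^{3/4}\sqrt T\bigr\}.
\end{equation}
Hence, the question of \cite{SKS2016} has a negative answer for small separators, and the exponents in \eqref{eq:Upper} are sharp.
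No complexity-theoretic assumption is involved.

Earlier oracle lower bounds do not cover this situation.
The bound of \cite{HK2016} and its variants for smoothed adversaries and finite domains \cite{BDGR2022,HHSY2022} concern proper learners whose total running time is at most of the order of the size of the domain.
The bounds of \cite{KS2024,AHR2025} are stated in terms of the Littlestone dimension and do not give the learner a small separator.
Like these works, we hide good hypotheses behind decoys.
The new difficulty is that a separator gives each hypothesis an $s$-bit address, and that the learner can optimize any linear function of this address.
In particular, every hypothesis is the answer to some short query.

\paragraph{Outline}
In Section~\ref{sec:Leader}, we specify the oracle model and prove \eqref{eq:Upper}.
In Section~\ref{sec:Chains}, we introduce screening chains and give two ways of lengthening them.
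The first one accounts for the dependence on $\log N$ and the second one for the dependence on $s$.
Together, they lead to \eqref{eq:Lower} in Theorem~\ref{thm:Main}.
Section~\ref{sec:Conclusions} contains our conclusions.

\section{Perturbed Leaders on the Cube}\label{sec:Leader}

\begin{table}[t]
\centering
\footnotesize
\begin{tabular}{l|l}
$[n]$ & the set $\{1,\ldots,n\}$\\
$Q_d$ & the discrete cube $\{-1,1\}^d$\\
$\mu$ & uniform probability measure on the cube under consideration\\
halfspace & a set $\{x\in Q_d:\ip zx>a\}$ with $z\in\R^d$ and $a\in\R$ (possibly empty)\\
$k$ & the number $\log_2N$, where $2\leq N\leq2^s$\\
$c_0$ & the constant $\sqrt{2\ln2}<1.2$
\end{tabular}
\caption{Notation.}
\label{tab:notation}
\end{table}

Our notation is collected in Table~\ref{tab:notation}.
We order the separator $S$ and call the restriction $h|_S\in Q_s$ the \emph{trace} of $h$.
Since $h\mapsto h|_S$ is injective, $\Hyp$ is identified with a set $V\subset Q_s$ with $|V|\leq2^k$.

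\subsection{Oracle Model}
The learner knows $\X$, $S$, $N$, and $T$.
It accesses $\Hyp$ according to the following rules.
\begin{itemize}
\item \emph{Calls}: at any time, the learner may submit a nonempty finite list of pairs $(\zeta_i,w_i)\in\X\times\R$.
The contexts need not have occurred before, and the weights are arbitrary.
\item \emph{Answers}: the oracle returns the complete table of values of an exact maximizer in \eqref{eq:ERM}.
As in \cite{SKS2016}, ties are broken by a fixed rule.
We take the maximizer with the lexicographically largest trace.
\item \emph{Budget}: the learner has budget $B$ if the total length of its lists never exceeds $B$.
All other computation is free.
\end{itemize}
The learner may be randomized, and its predictions need not come from a hypothesis in $\Hyp$.
With budget $s2^s$, it can list $\Hyp$ and run exponential weights.

\subsection{Stability of the Perturbed Leader}
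For $F\colon V\to\R$ and a standard Gaussian vector $z\in\R^s$, we define
\begin{equation}
\Phi(F)=\E\max_{x\in V}\bigl(\ip zx-F(x)\bigr).
\end{equation}
The maximizer is almost surely unique, and we denote it by $x_F$.
We use the standard estimate
\begin{equation}\label{eq:GaussMax}
\E\max_{v\in V'}\ip zv\leq c_0\sqrt k\,\max_{v\in V'}\Vert v\Vert_2\qquad\text{for } V'\subset\R^s \text{ with }1\leq|V'|\leq2^k.
\end{equation}
The next lemma is the familiar logarithmic bound on the recursive teaching dimension \cite{DFSZ2014}, in the no-clash form of \cite{KSZ2019}.

\begin{lemma}[Witness sets]\label{lem:Witness}
There are sets $I(x)\subset[s]$, $x\in V$, with $|I(x)|\leq k$ such that any two distinct $x,x'\in V$ differ in some coordinate of $I(x)\cup I(x')$.
\end{lemma}
\begin{proof}
Start from $V$.
As long as two points remain, pick a coordinate that is not constant on the remaining points, and keep only those with its less frequent value.
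After at most $k$ steps, a single point $x$ is left.
The chosen coordinates form a set $I(x)$ on which $x$ differs from every other point of $V$.
Then, we proceed by induction with $V\setminus\{x\}$.
\end{proof}

The sets $I(x)$ appear only in the analysis.
They allow us to bound the curvature of $\Phi$ in the direction of an arbitrary bounded function.

\begin{proposition}[Smoothness]\label{prop:Smooth}
For all $F\colon V\to\R$, $f\colon V\to[0,1]$, and $\alpha>0$, it holds that
\begin{equation}\label{eq:Smooth}
\Phi(F+\alpha f)\leq\Phi(F)-\alpha\,\E f(x_F)+\frac{c_0k\alpha^2}{4}.
\end{equation}
\end{proposition}
\begin{proof}
Fix $\beta>0$ and set
\begin{equation}
\varphi(u)=\frac1\beta\,\E\ln\sum_{x\in V}\exp\bigl(\beta(\ip zx-F(x)-uf(x))\bigr).
\end{equation}
Given $z$, let $x$ and $x'$ be independent samples from the Gibbs measure whose weights are the terms of this sum.
Then, $\varphi'(u)=-\E f(x)$ and
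\begin{equation}\label{eq:Second}
\varphi''(u)=\frac\beta2\,\E\bigl(f(x)-f(x')\bigr)^2\leq\frac\beta2\,\P(x\neq x').
\end{equation}
Let $v(x)\in\R^s$ agree with $x$ on $I(x)$ and vanish elsewhere.
The product $\ip{v(x)}{x-x'}$ is twice the number of coordinates of $I(x)$ in which $x$ and $x'$ differ.
Hence, Lemma~\ref{lem:Witness} implies that $\ip{v(x)-v(x')}{x-x'}\geq2$ whenever $x\neq x'$.

The derivative of $\E[v_i(x)\mid z]$ with respect to $z_i$ is $\beta$ times the conditional covariance of $v_i(x)$ and $x_i$.
Gaussian integration by parts therefore gives
\begin{equation}\label{eq:IBP}
\E\ip z{v(x)}=\frac\beta2\,\E\ip{v(x)-v(x')}{x-x'}\geq\beta\,\P(x\neq x').
\end{equation}
Since $\Vert v(x)\Vert_2\leq\sqrt k$, the left-hand side is at most $c_0k$ by \eqref{eq:GaussMax}.
With \eqref{eq:Second}, we get that $\varphi''\leq c_0k/2$, so that $\varphi(\alpha)\leq\varphi(0)+\alpha\varphi'(0)+c_0k\alpha^2/4$.
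Finally, let $\beta\to\infty$.
We have that $|\varphi(u)-\Phi(F+uf)|\leq k/\beta$, and $\varphi'(0)\to-\E f(x_F)$ by dominated convergence.
\end{proof}

\begin{proposition}[Upper bound]\label{prop:Upper}
Let $\alpha=2(s/k)^{1/4}T^{-1/2}$.
In round $t$, draw a fresh standard Gaussian vector $z_t\in\R^s$ and predict $\hat y_t=h_t(\xi_t)$, where
\begin{equation}\label{eq:FTPL}
h_t\in\argmax_{h\in\Hyp}\Bigl(\ip{z_t}{h|_S}+\frac\alpha2\sum_{u<t}y_uh(\xi_u)\Bigr).
\end{equation}
This learner makes one oracle call per round, has budget $T(s+T)$, and satisfies $\Reg_T\leq c_0s^{1/4}k^{3/4}\sqrt T$ against every adaptive adversary.
\end{proposition}
\begin{proof}
Define $f_t\colon V\to[0,1]$ by $f_t(h|_S)=\mathbf 1\{h(\xi_t)\neq y_t\}=(1-y_th(\xi_t))/2$, and let $F_t=\alpha\sum_{u\leq t}f_u$.
Given the past and $(\xi_t,y_t)$, the trace of $h_t$ has the law of $x_{F_{t-1}}$.
For every sequence $f_1,\ldots,f_T$, summation of \eqref{eq:Smooth} yields
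\begin{equation}
\alpha\sum_{t=1}^T\E_z f_t(x_{F_{t-1}})\leq\Phi(0)-\Phi(F_T)+\frac{c_0k\alpha^2T}{4}.
\end{equation}
Here, $\Phi(0)\leq c_0\sqrt{sk}$ by \eqref{eq:GaussMax}, and $\Phi(F_T)\geq-\min_VF_T$ because $z$ is centered.
We conclude that $\Reg_T\leq c_0\sqrt{sk}/\alpha+c_0k\alpha T/4$, which is the claim.
\end{proof}

\begin{remark}
The analysis of perturbed leaders through the curvature of $\Phi$ is due to \cite{ALST2014}, and it has been extended to correlated Gaussian noise in \cite{TN2025}.
What we add is the use of the sparse vectors $v(x)$ in \eqref{eq:IBP}.
With $x$ in place of $v(x)$, the same proof gives only $O(\sqrt{skT})$.
\end{remark}

\section{Screening Hypotheses from the Oracle}\label{sec:Chains}
For the lower bound, we look for a long sequence of disjoint subsets of the cube such that the maximum of a linear function over a later set almost never exceeds its maximum over the current one.
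This cannot hold for all linear functions, since every point of the cube is extreme.
We therefore require it only for functions that are chosen before the later sets are revealed.

\begin{definition}[Screening chain]\label{def:Chain}
A \emph{chain of length $M$} in $Q_d$ consists of a finite probability space with a filtration $\F_1\subset\cdots\subset\F_M$ and of nonempty $\F_t$-measurable sets $H_t^+,H_t^-\subset Q_d$, $t\in[M]$, called \emph{screens}.
Let $H_{>t}=\bigcup_{u>t}(H_u^+\cup H_u^-)$.
A halfspace \emph{leaks at time $t$} if it meets $H_{>t}$ and misses at least one of $H_t^+$ and $H_t^-$.
The chain has \emph{size} $K$, \emph{richness} $\kappa\geq0$, and \emph{error} $\epsilon$ if the following properties hold.
\begin{itemize}
\item[i)] We always have that $|H_{>0}|\leq e^K$.
\item[ii)] With probability at least $1-\epsilon$, the $2M$ screens are pairwise disjoint and every halfspace $A$ that misses some screen satisfies $\mu(A)\leq e^{-\kappa}$.
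\item[iii)] For every $t$, every $\F_t$-measurable halfspace leaks at time $t$ with probability at most $\epsilon$.
\end{itemize}
\end{definition}

By conditioning, iii) remains true if the halfspace also depends on randomness that is independent of the chain.
Richness is an auxiliary property, and richness $0$ is no restriction.
The two faces $\{x:x_1=\pm1\}$ form a \emph{trivial chain} of length $1$ and error $0$.
A chain can be truncated, and it can be moved to a larger cube by appending constant coordinates.
Both operations preserve its size and, with richness $0$, its error.
Throughout, we use the classical fact that $Q_d$ has at most $2^{d^2}$ halfspaces for $d\geq2$ \cite{Cover1965}.

Our two constructions follow the same pattern.
Given an \emph{inner} chain of length $M$ in $Q_b$, we concatenate $m$ independent \emph{phases}.
Phase $j$ is built from a copy $(Y_{j,t}^\pm)_{t\in[M]}$ of the inner chain and from an independent random embedding into a larger cube.
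The $mM$ times $(j,t)$ are ordered lexicographically.
The $\sigma$-algebra $\F_{j,t}$ is generated by all earlier phases, the embedding of phase $j$, and the $t$-th $\sigma$-algebra of the $j$-th copy.

\paragraph{Dense Regime}
First, we construct chains whose size is close to their dimension.
Let $b\geq2$ and $n$ be integers with
\begin{equation}\label{eq:CondN}
\sqrt n\geq64\,b\ln(2b).
\end{equation}
In particular, $n\geq3\cdot10^4$ and $b\leq n/10$.
We set $\ell=\lceil\log_2n\rceil$, $q=2^\ell$, and $d=n\ell$, so that $Q_d=(Q_\ell)^n$.

A \emph{box} $\omega$ consists of ordered pairs $(x_i^+,x_i^-)$ of distinct points of $Q_\ell$ and of colors $g_i\in[b]$, $i\in[n]$, where $g_i=i$ for $i\leq b$.
In a \emph{random box}, the pairs and the remaining colors are independent and uniform.
A box defines an injection $x_\omega\colon Q_n\to Q_d$ and a surjection $\pi_\omega\colon Q_n\to Q_b$ via
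\begin{equation}
x_\omega(\sigma)=(x_1^{\sigma_1},\ldots,x_n^{\sigma_n}),\qquad \pi_\omega(\sigma)_g=\prod_{i:\,g_i=g}\sigma_i.
\end{equation}
Thus, each coordinate of the inner cube is stored as a parity and can be changed at whichever pair is cheapest, a device known from steganography \cite{AP1998}.
For a halfspace $A=\{x:\ip zx>a\}\subset Q_d$, we let
\begin{equation}
A_\omega=\{\pi_\omega(\sigma):x_\omega(\sigma)\in A\}\subset Q_b.
\end{equation}
The function $u\mapsto\max\{\ip z{x_\omega(\sigma)}:\pi_\omega(\sigma)=u\}$ is a sum of functions of the single coordinates $u_g$ and is therefore affine on $Q_b$.
Consequently, $A_\omega$ is again a halfspace.
We say that $\omega$ \emph{touches} $A$ if $A_\omega\neq\emptyset$, and that $\omega$ \emph{fills} $A$ if $A_\omega=Q_b$.
The probabilities of these events for a random box are denoted by $p_{\mathrm{touch}}(A)$ and $p_{\mathrm{fill}}(A)$.
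Although filling requires $2^b$ points in $A$, the two are comparable.

\begin{lemma}[Touching and filling]\label{lem:Fill}
Under \eqref{eq:CondN}, every halfspace $A\subset Q_d$ satisfies
\begin{equation}
\mu(A)\leq p_{\mathrm{touch}}(A)\leq1000\bigl(p_{\mathrm{fill}}(A)+e^{-n/25}\bigr).
\end{equation}
\end{lemma}
\begin{proof}
The first inequality holds since $x_\omega(1,\ldots,1)$ is uniform on $Q_d$.

For the second one, split the normal vector of $A$ into blocks $z_1,\ldots,z_n\in\R^\ell$.
In the $i$-th factor, rank the points of $Q_\ell$ from $1$ to $q$ in nondecreasing order of $\ip{z_i}{\cdot}$.
This identifies $A$ with a subset of $[q]^n$ that is closed under increasing any rank.
Let $U_i>U_i'$ be the ranks of the $i$-th pair.
They form a uniform two-element subset of $[q]$, and $p_{\mathrm{touch}}(A)=\P(U\in A)$.
With $\tau=n^{-1/2}$, we call the pair \emph{tied} if
\begin{equation}
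U_i-U_i'\leq\tau\min\{U_i'-1,\;q-U_i\}.
\end{equation}
Set $W_i=U_i'$ if the pair is tied, and $W_i=U_i$ otherwise.
If $W\in A$ and every color has a tied pair, then the box fills $A$.
Indeed, the replacement of $U_i'$ by $U_i$ in a tied pair keeps the point in $A$ and flips the parity of the color $g_i$.

Next, we compare the laws of $W_i$ and $U_i$.
A rank $w$ is the larger element of $w-1$ pairs.
The numbers of tied pairs in which $w$ is the larger and the smaller element are, respectively,
\begin{equation}
t_1(w)=\Bigl\lfloor\tau\min\Bigl\{\frac{w-1}{1+\tau},\,q-w\Bigr\}\Bigr\rfloor,\qquad
t_2(w)=\Bigl\lfloor\tau\min\Bigl\{w-1,\,\frac{q-w}{1+\tau}\Bigr\}\Bigr\rfloor.
\end{equation}
Hence, exactly $w-1-t_1(w)+t_2(w)$ pairs lead to $W_i=w$.
If $w-1\leq(q-w)/(1+\tau)$, then $t_2(w)\geq t_1(w)$.
Otherwise, we have that $w-1>(q-1)/3$ and
\begin{equation}
t_1(w)-t_2(w)\leq\frac{\tau^2(q-w)}{1+\tau}+1\leq\Bigl(\tau^2+\frac3{q-1}\Bigr)(w-1)\leq\frac5n(w-1).
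\end{equation}
In both cases, $\P(W_i=w)\geq(1-5/n)\P(U_i=w)$.
By independence, this implies that
\begin{equation}\label{eq:WvsU}
\P(W\in A)\geq(1-5/n)^n\,\P(U\in A)\geq e^{-6}p_{\mathrm{touch}}(A).
\end{equation}

It remains to find the ties.
Call a rank $w$ \emph{central} if $q/4<w\leq3q/4$.
The rank $U_i$ is central with probability $1/2$, so that $W_i$ is central with probability at least $0.45$.
The expected number of indices $i>b$ with central $W_i$ is thus at least $0.4n$.
By Hoeffding's inequality, there are at least $n/4$ of them, except with probability $e^{-n/25}$.
For central $w$, we have that $t_2(w)\geq\lfloor\tau q/8\rfloor\geq\tau q/16$, while fewer than $q$ pairs contain $w$.
Given $W_i=w$, the $i$-th pair is therefore tied with probability at least $\tau/16$.

Now, condition on a value of $W$ with at least $n/4$ central entries of index $i>b$.
The pairs and the colors remain independent.
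By \eqref{eq:CondN}, the probability that some color has no tied pair is at most
\begin{equation}
b\Bigl(1-\frac\tau{16b}\Bigr)^{n/4}\leq b\exp\Bigl(-\frac{\sqrt n}{64b}\Bigr)\leq\frac12.
\end{equation}
Together with \eqref{eq:WvsU}, this gives $2p_{\mathrm{fill}}(A)\geq e^{-6}p_{\mathrm{touch}}(A)-e^{-n/25}$.
The claim follows from $2e^6<1000$.
\end{proof}

\begin{proposition}[Dense step]\label{prop:Dense}
Assume that $Q_b$ carries a chain of length $M$ and error $\epsilon$, and that \eqref{eq:CondN} holds.
Let $\lambda\geq1$ and let $m$ be an integer with $1\leq m\leq n/(100\lambda)$.
Then, $Q_d$ with $d=n\lceil\log_2n\rceil$ carries a chain of length $mM$, size $n$, richness $n/50$, and error $d^3(\epsilon+e^{-\lambda})$.
\end{proposition}
\begin{proof}
The embedding of phase $j$ is a list $\Omega_j$ of $R_j=\lceil\exp(n/25-j\lambda)\rceil$ independent random boxes, and the screens are
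\begin{equation}
H_{j,t}^\pm=\bigcup_{\omega\in\Omega_j}\bigl\{x_\omega(\sigma):\pi_\omega(\sigma)\in Y_{j,t}^\pm\bigr\}.
\end{equation}
Note that
\begin{equation}\label{eq:Counts}
e^{3n/100}\leq R_j\leq e^{n/25},\qquad\sum_{j}R_j\leq2e^{n/25},\qquad\sum_{j'>j}R_{j'}\leq4e^{-\lambda}R_j.
\end{equation}
We call a halfspace $A$ \emph{$j$-light} if $p_{\mathrm{fill}}(A)\leq2d^2/R_j$.
By Lemma~\ref{lem:Fill} and \eqref{eq:Counts}, such a halfspace satisfies
\begin{equation}\label{eq:Light}
\mu(A)\leq p_{\mathrm{touch}}(A)\leq3000d^2/R_j\leq e^{-n/50}.
\end{equation}
Let $E_j$ be the event that every $j$-light halfspace is touched by at most $6000d^2$ boxes of $\Omega_j$, and that every other halfspace is filled by some box of $\Omega_j$.
For a fixed halfspace, the requirement fails with probability at most $e^{-2d^2}$.
This follows from the Chernoff bound in the first case and from $(1-p_{\mathrm{fill}}(A))^{R_j}\leq e^{-2d^2}$ in the second one.
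A union bound gives $\P(E_j)\geq1-e^{-d^2}$.
A halfspace that is filled by a box of $\Omega_j$ meets every screen of phase $j$.
On $E_j$, every halfspace that misses such a screen is therefore $j$-light.
We now verify the three properties.

i) The screens contain at most $2e^{n/25}2^n\leq e^n$ points.

ii) The images of two independent boxes intersect only if their $i$-th pairs intersect for every $i$.
This has probability at most $(4/q)^n\leq e^{-2n}$.
Hence, all images are pairwise disjoint, except with probability $e^{-n}$.
If, in addition, every inner copy has disjoint screens, then so does the new chain, because the maps $x_\omega$ are injective.
The richness bound holds on $\bigcap_jE_j$ due to \eqref{eq:Light}.
In total, ii) fails with probability at most $e^{-n}+m\epsilon+me^{-d^2}$.

iii) Let $A$ be $\F_{j,t}$-measurable.
If $E_j$ holds and $A$ leaks at time $(j,t)$, then $A$ is $j$-light.
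The boxes of later phases are independent of $A$.
By \eqref{eq:Counts} and \eqref{eq:Light}, the probability that $A$ is $j$-light and touched by one of them is at most $12000d^2e^{-\lambda}$.

The remaining possibility is that $A$ misses one of $H_{j,t}^\pm$ and meets a later screen of phase $j$.
Then, there is a box $\omega\in\Omega_j$ that touches $A$ and for which $A_\omega$ leaks at time $t$ in the $j$-th inner copy.
For $i\leq6000d^2$, let $A_i$ be the halfspace $A_\omega$ of the $i$-th box of $\Omega_j$ that touches $A$, with $A_i=\emptyset$ if there is no such box.
Each $A_i$ is determined by the $t$-th $\sigma$-algebra of the inner copy and by randomness independent of this copy.
It thus leaks with probability at most $\epsilon$.
Altogether, $A$ leaks with probability at most $e^{-d^2}+12000d^2e^{-\lambda}+6000d^2\epsilon$.

Since $m,\lambda\leq n\leq d$ and $d\geq3\cdot10^4$, the bounds in ii) and iii) are at most $d^3(\epsilon+e^{-\lambda})$.
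\end{proof}

Up to factors of $\lambda$ and logarithms, Proposition~\ref{prop:Dense} passes from dimension $\sqrt n$ to dimension $n$ and multiplies the length by $n$.
Its iteration leads to lengths close to $n^{1+1/2+1/4+\cdots}=n^2$.

\paragraph{Sparse Regime}
Next, we raise the dimension while the size stays of the same order.
To this end, the inner chain is placed on a small random set of coordinates.
The following lemma shows that it then hardly helps a set to reach a given halfspace.
A \emph{random isometry} of $Q_d$ is a uniform permutation of the coordinates followed by independent uniform sign changes.

\begin{lemma}[Random position]\label{lem:Position}
Let $1\leq\lambda\leq K$, $d\geq\max\{11K,2b\}$, and
\begin{equation}\label{eq:Gamma}
\Gamma=\sqrt{K(bK/d+\lambda)}.
\end{equation}
Let $A\subset Q_d$ be a halfspace with $\mu(A)\leq e^{-a}$, where $a\leq K$.
Further, let $L\subset Q_{d-b}$ and $Y\subset Q_b$ be nonempty with $|L|\leq e^{a-11\Gamma}$ and $|Y|\leq e^K$.
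Then, a random isometry $G$ satisfies $\P(G(L\times Y)\cap A\neq\emptyset)\leq3e^{-\lambda}$.
\end{lemma}
\begin{proof}
Observe that $\Gamma\geq\max\{\lambda,\sqrt K\}\geq1$ and $a\geq11\Gamma$.
Since the cube is finite, we can choose a normal vector $z$ of $A$ without zero entries.
For $\theta>0$, let $u_i=\theta z_i$ and $t_i=\tanh u_i$.
For $I\subset[d]$, we define
\begin{equation}
\Lambda_I(x)=\sum_{i\in I}\ln(1+t_ix_i)=\sum_{i\in I}(u_ix_i-\ln\cosh u_i),
\end{equation}
and we write $\Lambda=\Lambda_{[d]}$.
Then, $\nu=e^\Lambda\mu$ is a product probability measure.
Under $\nu$, the $i$-th term of $\Lambda$ has variance $u_i^2\sech^2u_i$ and mean
\begin{equation}
D_i=u_i\tanh u_i-\ln\cosh u_i=\int_0^{|u_i|}v\sech^2v\,\mathrm dv\leq\ln2.
\end{equation}
The integral shows that $2D_i\geq u_i^2\sech^2u_i$ and, as $v\geq\tanh v$, that $2D_i\geq t_i^2$.
When $\theta$ varies, $\sum_iD_i$ takes every value in $(0,d\ln2)$.
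We fix $\theta$ such that $\sum_iD_i=a-2\sqrt K-1$.

The variance of $\Lambda$ under $\nu$ is at most $2K$.
By Chebyshev's inequality, the set $\{a-4\sqrt K-1\leq\Lambda\leq a-1\}$ has $\nu$-measure at least $1/2$.
Its $\mu$-measure is thus at least $e^{1-a}/2>\mu(A)$.
As $A$ and $\{\Lambda\geq a-4\sqrt K-1\}$ are both upper level sets of $\ip z\cdot$, the first is contained in the second.
In particular,
\begin{equation}\label{eq:Level}
A\subset\{x:\Lambda(x)\geq a-5\Gamma\}.
\end{equation}

Let $I$ be the uniform $b$-element set to which $G$ moves the last $b$ coordinates.
From Maclaurin's inequality and $e^{D_i}\leq1+2D_i$, we get that
\begin{equation}
\E\exp\Bigl(\sum_{i\in I}D_i\Bigr)\leq\Bigl(\frac1d\sum_{i=1}^de^{D_i}\Bigr)^b\leq e^{2bK/d}.
\end{equation}
Except with probability $e^{-\lambda}$, it follows that $\sum_{i\in I}D_i\leq2bK/d+\lambda\leq2\Gamma^2/K$.
We condition on a permutation with this property.
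Due to the sign changes, the image of each point is uniform on $Q_d$.

On $G(L\times Y)$, the function $\Lambda_{[d]\setminus I}$ depends only on the component in $L$.
Its exponential has mean $1$ under $\mu$.
By Markov's inequality and a union bound, it is at most $\ln|L|+\lambda$ on all of $G(L\times Y)$, except with probability $e^{-\lambda}$.
Similarly, $\Lambda_I$ depends only on the component in $Y$.
We have that $\Lambda_I(x)\leq\sum_{i\in I}t_ix_i$ and $\sum_{i\in I}t_i^2\leq4\Gamma^2/K$.
By Hoeffding's inequality, $\Lambda_I$ exceeds $4\Gamma$ somewhere on $G(L\times Y)$ with probability at most $|Y|e^{-2K}\leq e^{-\lambda}$.
Outside of these three events, $\Lambda\leq\ln|L|+\lambda+4\Gamma\leq a-6\Gamma$ on $G(L\times Y)$, and \eqref{eq:Level} concludes the proof.
\end{proof}

\begin{proposition}[Sparse step]\label{prop:Sparse}
Assume that $Q_b$, $b\geq2$, carries a chain of length $M$, size $K$, richness $\kappa\leq K$, and error $\epsilon$.
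Let $d\geq\max\{11K,2b\}$ and $\lambda\geq\ln d$.
Further, let $m$ be an integer with $1\leq m\leq\kappa/(56\Gamma)$, where $\Gamma$ is given by \eqref{eq:Gamma}.
Then, $Q_d$ carries a chain of length $mM$, size $3K$, richness $\kappa/2$, and error $d^3(\epsilon+e^{-\lambda})$.
\end{proposition}
\begin{proof}
The assumptions imply that $K\geq\kappa\geq56\sqrt{K\lambda}$.
In particular, $K\geq3\lambda$, $\kappa\geq56$, and $m\leq d$.
Set $\kappa_j=\kappa-14j\Gamma\geq3\kappa/4$ for $j\in[m]$.
We fix a set $L_j\subset Q_{d-b}$ with $|L_j|\leq d^2e^{\kappa_j}$ that meets every halfspace of measure greater than $e^{-\kappa_j}$.
Such a net \cite{HW1987} exists because $\lfloor d^2e^{\kappa_j}\rfloor$ independent uniform points fail with probability at most $2^{d^2}e^{1-d^2}<1$.
The embedding of phase $j$ is a random isometry $G_j$, and the screens are
\begin{equation}
H_{j,t}^\pm=G_j\bigl(L_j\times Y_{j,t}^\pm\bigr).
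\end{equation}

i) The screens contain at most $md^2e^{\kappa+K}\leq e^{3\lambda+2K}\leq e^{3K}$ points.

ii) Condition on the inner copies.
Since the isometries are independent, two different phases share a point with probability at most $e^{6K}2^{-d}\leq e^{-\lambda}$.
Now, assume that the $j$-th inner copy satisfies the event in Definition~\ref{def:Chain}\,ii).
Then, the screens of phase $j$ are disjoint.
Let $Y$ be a screen of this copy, and consider a halfspace with normal vector $(z',z'')$ that misses $L_j\times Y$.
Each of its points $(x,u)$ satisfies
\begin{equation}
\ip{z'}x>\max_{L_j}\ip{z'}\cdot\qquad\text{or}\qquad\ip{z''}u>\max_Y\ip{z''}\cdot.
\end{equation}
These conditions define halfspaces of the two factors that miss $L_j$ and $Y$, respectively.
As $G_j$ preserves both halfspaces and $\mu$, every halfspace $A$ that misses a screen of phase $j$ satisfies
\begin{equation}\label{eq:Rich}
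\mu(A)\leq e^{-\kappa_j}+e^{-\kappa}\leq e^{1-\kappa_j}\leq e^{-\kappa/2}.
\end{equation}
Hence, ii) fails with probability at most $m\epsilon+e^{-\lambda}$.

iii) Let $A$ be $\F_{j,t}$-measurable.
The set of all $u\in Q_b$ for which $G_j(L_j\times\{u\})$ meets $A$ is a halfspace.
If $A$ misses one of $H_{j,t}^\pm$ and meets a later screen of phase $j$, then this halfspace leaks at time $t$ in the inner copy.
This has probability at most $\epsilon$.

For the later phases, we may assume that $A$ satisfies \eqref{eq:Rich}, at the cost of another $\epsilon$.
With $a=\kappa_j-1$ and $j'>j$, it holds that
\begin{equation}
\ln|L_{j'}|\leq\kappa_j-14\Gamma+2\ln d\leq a-11\Gamma.
\end{equation}
We condition on $\F_{j,t}$ and on the $j'$-th inner copy, and apply Lemma~\ref{lem:Position} with $Y$ the union of the screens of this copy.
It shows that $A$ satisfies \eqref{eq:Rich} and meets phase $j'$ with probability at most $3e^{-\lambda}$.
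Altogether, $A$ leaks with probability at most $2\epsilon+3me^{-\lambda}\leq d^3(\epsilon+e^{-\lambda})$.
\end{proof}

If $\kappa$ is comparable to $K$ and $\lambda\leq bK/d$, then this step multiplies the length by a factor of order $\sqrt{d/b}$.
We now combine the two regimes.

\begin{proposition}[Long chains]\label{prop:Long}
For all $\gamma\in(0,1]$ and $\eta>0$, there exist $c\in(0,1)$ and $s_0$ such that the following holds.
If $s\geq s_0$ and $s^\gamma\leq k\leq s$, then $Q_s$ carries a chain of length $M=\lceil k^{3/2}s^{1/2-\eta}\rceil$, size $k\ln2$, and error $\exp(-s^{2c}/2)$.
\end{proposition}
\begin{proof}
Choose an integer $J\geq2/\gamma$ with $2^{1-J}\leq\eta/3$.
Then, choose $c>0$ with $8c\leq\gamma2^{-J}$ and $6cJ\leq\eta/3$, and set $\lambda=s^{2c}$.
In this proof, $s$ is large, and $\gtrsim$ hides positive constants that depend only on $J$.

Let $n_0=\lfloor k/\lambda\rfloor$, $n_{i+1}=\lfloor\sqrt{n_i}/\lambda\rfloor$, and $d_i=n_i\lceil\log_2n_i\rceil$.
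By induction, we get that $n_i\gtrsim k^{2^{-i}}/\lambda^2\geq\lambda^2$ for $0\leq i\leq J$.
Since $\lambda$ grows faster than any power of $\ln s$, we also have that $\sqrt{n_i}\geq64d_{i+1}\ln(2d_{i+1})$ for $i<J$.
We start from the trivial chain in $Q_{d_J}$ and apply Proposition~\ref{prop:Dense} with $n=n_i$ and $m=\lfloor n_i/(100\lambda)\rfloor$ for $i=J-1,\ldots,0$.
This gives a chain in $Q_{d_0}$ of size $n_0$, richness $n_0/50$, and length
\begin{equation}
M_0\gtrsim\prod_{i=0}^{J-1}\frac{k^{2^{-i}}}{\lambda^3}=k^{2-2^{1-J}}\lambda^{-3J}\geq k^2s^{-2\eta/3}.
\end{equation}

Next, let $r=\lfloor(s/d_0)^{1/J}\rfloor$.
Since $d_0\leq k\lceil\log_2s\rceil/\lambda$, we have that $r\to\infty$, uniformly in $k$, and that $r^J\gtrsim s/k$.
Moreover, $r\leq s^{\gamma/2}\leq n_0/\lambda$.
For $i=0,\ldots,J-1$, we apply Proposition~\ref{prop:Sparse} with
\begin{equation}
b=d_0r^i,\qquad d=d_0r^{i+1},\qquad K=3^in_0,\qquad\kappa=2^{-i}n_0/50.
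\end{equation}
The conditions on $d$ hold as soon as $r\geq11$, and $\lambda\geq\ln s\geq\ln d$.
Further, $\lambda\leq K/r$ implies that $\Gamma\leq K\sqrt{2/r}$, so that we can take $m=\lfloor\kappa/(56\Gamma)\rfloor\gtrsim\sqrt r$.

The resulting chain has dimension $d_0r^J\leq s$ and size $3^Jn_0\leq k\ln2$.
Its length is $\gtrsim M_0\sqrt{s/k}\gtrsim k^{3/2}s^{1/2-2\eta/3}$, which exceeds $M$.
After the $2J$ steps, its error is at most $(2s^3)^{2J}e^{-\lambda}\leq e^{-\lambda/2}$.
It remains to truncate the chain and to append constant coordinates.
\end{proof}

\paragraph{Implications for Online Learning}
We now turn a chain into a hypothesis class.
The hypotheses on the screens at time $t$ encode the correct labels of the first $t-1$ contexts and take either value on the $t$-th one.
The division of the horizon into blocks with one context each is standard \cite{BPS2009}.

\begin{theorem}\label{thm:Main}
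For all $\gamma\in(0,1]$ and $\eta>0$, there exist $c>0$ and $s_0$ such that the following holds.
Let $s\geq s_0$, $s^\gamma\leq\log_2N\leq s$, and $T\geq1$.
Let $S=[s]$ and $\X=S\cup([s^2]\times Q_s)$.
Then, for every learner with budget $\exp(s^c)$, there are a class $\Hyp$ on $\X$ with $|\Hyp|\leq N$ and separator $S$, and a fixed sequence of $T$ examples, such that
\begin{equation}
\Reg_T\geq\tfrac1{34}\min\bigl\{T,\;s^{1/4-\eta}(\log_2N)^{3/4}\sqrt T\bigr\}.
\end{equation}
On the other hand, the learner \eqref{eq:FTPL} satisfies $\Reg_T\leq\min\{T,\,1.2\,s^{1/4}(\log_2N)^{3/4}\sqrt T\}$ for every class of at most $N$ hypotheses with a separator of size $s$.
\end{theorem}
\begin{proof}
The last claim follows from Proposition~\ref{prop:Upper}.
For the first one, take $c$ and the chain from Proposition~\ref{prop:Long}.
Its length satisfies $M\leq s^2$, and we denote its error by $\epsilon$.
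We write $B=\exp(s^c)$ and assume that the learner respects this budget whatever answers it receives.
This can be enforced without changing its behavior on valid instances.

First, we define a random instance.
Independently of the chain and of each other, draw uniform signs $\sigma_1,\ldots,\sigma_M$ and uniform contexts $\zeta_t\in\{t\}\times Q_s$, $t\in[M]$.
To each $x\in H_t^\pm$, we associate the hypothesis $h$ with
\begin{equation}\label{eq:Hyp}
h|_S=x,\qquad h(\zeta_u)=\sigma_u\ \text{ for } u<t,\qquad h(\zeta_t)=\pm1,\qquad h=1\ \text{ elsewhere},
\end{equation}
where the sign of $h(\zeta_t)$ is the one of the screen.
Let $\Hyp_t$ consist of the hypotheses of the screens up to time $t$, and let $\Hyp=\Hyp_M$.
On the event $E$ that the screens are disjoint, $S$ separates $\Hyp$ and $|\Hyp|\leq N$.
Any hypothesis $h^*$ of the screen $H_M^{\sigma_M}$ satisfies $h^*(\zeta_t)=\sigma_t$ for all $t$.

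We divide the rounds into at most $M$ consecutive blocks of length at most $n=\lceil T/M\rceil$.
In block $t$, the context is always $\zeta_t$.
The labels are drawn independently and equal $\sigma_t$ with probability $(1+\delta)/2$, where $\delta=1/(3\sqrt n)$.

Next, we consider an \emph{ideal run} with the same randomness, in which the calls made during block $t$ are answered with $\Hyp_t$ in place of $\Hyp$.
Ties between equal traces, which can occur only outside of $E$, are broken by a fixed order on functions.
The class $\Hyp_t$ is determined by $\F_t$, by $\zeta_1,\ldots,\zeta_t$, and by $\sigma_1,\ldots,\sigma_{t-1}$.
Hence, a prediction in block $t$ of the ideal run depends on $\sigma_t$ only through fewer than $n$ labels.
The Kullback--Leibler divergence between the two possible laws of these labels is at most $n\delta\ln\frac{1+\delta}{1-\delta}\leq3n\delta^2=1/3$.
By Pinsker's inequality, their total-variation distance is less than $1/2$.
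Each prediction in block $t$ of the ideal run thus differs from $\sigma_t$ with probability at least $1/4$.

Now, we compare the two runs.
Consider a call in block $t$ of the ideal run, and let $z\in\R^s$ collect its total weights on the contexts in $S$.
Order $Q_s$ by $\ip z\cdot$ with lexicographic tie-breaking.
This total order is induced by a small perturbation of $z$.
Hence, the set $A$ of all points that lie above every point of $H_t^{\sigma_t}$ is a halfspace, and it misses $H_t^{\sigma_t}$.
We say that the call is \emph{bad} if it contains some $\zeta_u$ with $u>t$, or if $A$ meets $H_{>t}$.

Assume that $E$ holds and that the call is not bad.
By \eqref{eq:Hyp}, the hypotheses of $H_t^{\sigma_t}$ and those of all later screens agree on every context of the call outside of $S$.
Among these hypotheses, the oracle therefore prefers the one with the highest trace, and this trace belongs to $H_t^{\sigma_t}$.
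It follows that the answers for $\Hyp$ and for $\Hyp_t$ are the same.
By induction over the calls, the real and the ideal run coincide if $E$ holds and the ideal run has no bad call.

In the ideal run, the at most $B$ contexts submitted before block $u$ are independent of $\zeta_u$.
They include $\zeta_u$ with probability at most $B2^{-s}$.
Further, for fixed $t\leq M$ and $i\leq B$, consider the halfspace $A$ of the $i$-th call in block $t$, with $A=\emptyset$ if there is no such call.
It is determined by $\F_t$ and by randomness independent of the chain.
By Definition~\ref{def:Chain}\,iii), it meets $H_{>t}$ with probability at most $\epsilon$.
Consequently, the probability that $E$ fails or that the two runs differ is at most
\begin{equation}
\epsilon+MB(2^{-s}+\epsilon)\leq\tfrac18,
\end{equation}
provided that $s_0$ is large enough.

For each round of block $t$ in the real run, it follows that, with probability at least $1/8$, the event $E$ holds and the prediction differs from $\sigma_t$.
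Given the class, the signs, and everything up to the prediction, the expected excess loss over $h^*$ is $\delta$ if the prediction differs from $\sigma_t$, and $0$ otherwise.
Hence,
\begin{equation}
\E\biggl[\mathbf 1_E\sum_{u=1}^T\bigl(\mathbf 1\{\hat y_u\neq y_u\}-\mathbf 1\{h^*(\xi_u)\neq y_u\}\bigr)\biggr]\geq\frac{\delta T}8=\frac T{24\sqrt n}\geq\frac{\min\{T,\sqrt{MT}\}}{34},
\end{equation}
where we used $n\leq2\max\{1,T/M\}$.
Some realization of the class and of the examples in $E$ attains at least this value on average over the randomness of the learner.
Since $\sqrt M\geq s^{1/4-\eta}k^{3/4}$, the proof is complete.
\end{proof}

\begin{remark}
For $T=s^2$, the theorem applies to every learner whose budget is polynomial in $s$, $T$, and $\log N$.
Taking $\gamma$ small, we see that no such learner has regret $O(s^a(\log N)^p\sqrt T)$ with $a<1/4$, whatever the value of $p$.
Taking $N=2^s$, we see that the optimal regret is $s^{1-o(1)}\sqrt T$, whereas the statistical rate is $\sqrt{sT}$.
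Binary classification is a contextual problem with two actions, and bandit feedback reveals no more than the label.
Hence, the lower bound also holds for the adversarial contextual bandits with a small separator of \cite{SKS2016}.
\end{remark}

\section{Conclusions}\label{sec:Conclusions}
We have determined the regret of oracle-efficient online learning for classes with a small separator.
Whenever $\log N$ is at least a fixed power of $s$, it equals $\min\{T,s^{1/4}(\log N)^{3/4}\sqrt T\}$ up to an arbitrarily small power of $s$.
A separator thus makes efficient learning possible, but at a polynomial loss compared to exponential weights.
One perturbed oracle call per round already attains this rate, and a budget of $\exp(s^c)$ does not improve it substantially.
Our lower bound leaves open the subpolynomial factors and the range $\log N=s^{o(1)}$.
It also relies on contexts outside of the separator, so that it does not address the transductive setting of \cite{SKS2016}.

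\end{document}
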